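# Complexity and approximation results for stretched coupled-tasks according to the number of repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization for $n$ stretched coupled-tasks with a compatibility graph when every task must be executed $m$ times. We ask how large $m$ must be for an approximation scheme to exist. On graphs of clique number at most a fixed $\omega\ge2$, the threshold is $n^{1-1/(\omega-1)}$: there is a PTAS when $m$ grows faster, and none at any constant multiple of this value unless $\mathcal P=\mathcal{NP}$. On arbitrary graphs with $m\ge n^\mu$, for fixed $0<\mu<1$, the best polynomial-time ratio is $1+\Theta(3^{-1/(1-\mu)})$ unless $\mathcal P=\mathcal{NP}$. For $m\ge n$ there is a PTAS on all graphs. Its running time has exponent $O(\log(1/\epsilon))$, which is optimal under the Exponential Time Hypothesis. We also show that the problem without repetitions is $\mathcal{NP}$-hard to approximate within $1.03$.

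## 1. Introduction and model

A radar or sonar acquisition uses the processor twice: once to send a pulse and once, after a prescribed delay, to read the echo. Shapiro [17] modelled it as a *coupled-task* $(a,l,b)$, that is, two sub-tasks of durations $a$ and $b$ separated by an idle time of exactly $l$. Orman and Potts [15] classified the main single-processor cases. Because sensors may interfere, Simonin et al. [19] added a *compatibility graph*, which specifies the tasks allowed to use each other's idle time.

Darties, Giroudeau, König and Simonin [6] studied *stretched* coupled-tasks, for which $a=l=b$. They obtained the ratios $7/6$ on 1-stage bipartite graphs and $13/9$ on 2-stage bipartite graphs, against $3/2$ for the sequential schedule on any graph. They also gave approximation schemes for stars and complete 1-stage bipartite graphs. In [9], the same authors gave the inapproximability bound $1+1/2820$, already on 1-stage bipartite graphs. Bessy and Giroudeau [2] studied the parameterized complexity of a due-date version of the compatibility model.

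In these works each vertex of the graph is executed once. A survey vehicle, however, takes each of its measurements many times. Repetition should help, since it brings the problem closer to a linear program. This suggests the following question.

> How many times must each task be repeated before the topology stops being an obstacle to near-optimal scheduling?

Identical coupled-tasks have been studied both without a graph [1] and with one [19]. To our knowledge, the question above has not been considered.

An instance $I$ consists of a set $\mathcal T$ of $n$ tasks, a positive integer *stretch factor* $\alpha(t)$ for each task, a simple graph $G$ on $\mathcal T$, and an integer $m\ge1$. We must schedule $m$ *copies* of every task on one processor. A copy of $t$ has a *span* of length $3\alpha(t)$. It occupies the processor during the first and last thirds of its span, and the middle third is its *window*.

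The spans of two copies may intersect only if their tasks are adjacent in $G$. In particular, two copies of one task, which use the same sensor, are incompatible. We denote the problem by $1|\alpha(t),G,m|C_{max}$ and its optimum by $OPT$. The case $m=1$ is the problem of [6]. Copies are listed individually, so the input size $|I|$ is at least $mn$.

### 1.1 Contribution

The answer depends on the clique number $\omega(G)$. On triangle-free graphs, which include all the topologies studied in [6], the ratio tends to $1$ as $m$ grows, uniformly in $n$. With triangles this fails: about $\sqrt n$ repetitions are needed when $\omega(G)=3$, about $n^{2/3}$ when $\omega(G)=4$, and so on.

The exponent has a simple origin. Take $d$ levels of $N$ long tasks each. There are $N^d$ ways to nest one task from each level, and each nest may accept its own short tasks, so that $n$ is about $N^d$. A schedule contains at most $mN$ such nests. It must therefore choose among them until $m$ reaches $N^{d-1}$, which is about $n^{1-1/d}$. Our reductions show that this choice is hard. Our algorithm shows that no instance of clique number $d+1$ requires more repetitions, whatever its stretch factors.

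Table 1 lists the results. There $c>0$ and the constants in $O(\cdot)$ are absolute.

| Topology | Repetitions | Approximation | $\mathcal{NP}$-hard ratio, or ETH bound |
|---|---|---|---|
| Triangle-free | any fixed $m$ | $1+O\big(\frac{\log^2 2m}{m}\big)$ (Theo. 5) | $1+\frac{c}{3m}$ (Theo. 1) |
| $\omega(G)\le d+1$ | $m\ge Rn^{1-1/d}$ | $1+O\big(\frac{\log^2 2R}{R}\big)$ (Theo. 5) | $1+\frac{c}{3^dR}$ (Theo. 1) |
| Arbitrary | $m\ge n^\mu$, with $1-\frac1{d-1}<\mu<1-\frac1d$ | $1+\frac1{3^d-1}+\epsilon$ (Theo. 6) | $1+\frac2{3e}\cdot\frac1{3^d-1}-\epsilon$ (Theo. 2) |
| Arbitrary | $m\ge n$ | PTAS with exponent $O(\log\frac1\epsilon)$ (Theo. 6) | no exponent $o(\log\frac1\epsilon)$ (Theo. 3) |
| Tripartite | $m=1$ | | $1+\frac1{12e}-\epsilon$ (Cor. 1) |

*Table 1. Results of this paper. The integers $d,R\ge1$ are fixed, with $d\ge2$ in the third row.*

We rely on the following observation from [6].

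**Remark 1.** If the spans of two copies intersect, then either one lies in the window of the other, or the two have the same stretch factor $\alpha$ and together fill an interval of length $4\alpha$. Indeed, if they are not nested, each has a sub-task in the window of the other, which forces equal stretch factors.

After removing gaps, a schedule is therefore a sequence of *blocks*. A block $B$ of length $\ell(B)$ is defined recursively as one of the following:

1. a *pair* of copies of two adjacent tasks with the same stretch factor $\alpha$, with $\ell(B)=4\alpha$;
2. a copy of a task $t$, called the *head*, whose window contains a possibly empty multiset of blocks, with $\ell(B)=3\alpha(t)$. These inner blocks have total length at most $\alpha(t)$, and all their tasks are adjacent to $t$.

The *ancestors* of a copy are the heads in whose windows it lies, and the innermost one is its *parent*. A copy without ancestors is a *root*. The *depth* of a copy is its number of ancestors. The depth of a block or schedule is the largest depth of its copies. A copy and its ancestors form a clique of $G$, so every schedule has depth at most $\omega(G)-1$.

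**Remark 2.** Let $B(t)$ be the number of copies of $t$ in $B$, and let $A=\sum_{t}\alpha(t)$. Counting processor time gives
$$\sum_t 2\alpha(t)B(t)\le \ell(B).\tag{1}$$
Hence $OPT\ge 2mA$, while the sequential schedule has length $3mA$. Deleting copies preserves feasibility, so it suffices to schedule *at least* $m$ copies of each task.

### 1.2 Prerequisites

#### 1.2.1 Performance ratio

An algorithm has ratio $\rho$ if its makespan is always at most $\rho\cdot OPT$. A PTAS achieves the ratio $1+\epsilon$ in polynomial time for each fixed $\epsilon>0$. Logarithms are in base 2 unless stated otherwise.

#### 1.2.2 Definition of problems

A *set system* has a universe $U$ of $rk$ elements and $N\ge k$ subsets, each of size $r$. It is *exact* if $k$ of the subsets partition $U$. We use five known results.

**(P1) Bounded 3-dimensional matching** (Petrank [16]). There is $\gamma_0>0$ such that, for systems with $r=3$ and $N\le3k$, it is $\mathcal{NP}$-hard to distinguish exact systems from those in which at most $(1-\gamma_0)k$ sets are pairwise disjoint.

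**(P2) Maximum coverage** (Feige [8], in the form of [7, Proposition 3.2]). For each $0<\delta<1/e$, it is $\mathcal{NP}$-hard to distinguish exact systems from those in which any $j\le2k$ sets cover at most $(1-e^{-j/k}+\delta)|U|$ elements.

**(P3) Multicoloured clique** ([3], see [5, Chapter 14]). Under the Exponential Time Hypothesis (ETH), there is no $f(d)\nu^{o(d)}$-time algorithm, with $f$ computable, that decides whether a $(d+1)$-partite graph on $\nu$ vertices, given with its parts, has a clique of size $d+1$.

**(P4) Knapsack** admits a fully polynomial approximation scheme [12].

**(P5) Bin packing** (Karmarkar and Karp [13], see also [11]). A *fractional packing* gives nonnegative weights to multisets of objects that fit in one bin, so that each object is covered at least as often as required. If there is one of total weight $b$, then a packing into $b+O(\log^2(b+2))$ bins can be found in polynomial time.

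## 2. Computational complexity for layered compatibility graphs

All our lower bounds use one family of instances. We first bound their makespan, and then encode set systems in them.

### 2.1 Towers

An instance is a *$d$-tower* if $\mathcal T$ is partitioned into independent sets $V_0,\dots,V_d$, called *levels*, such that:

- every stretch factor in $V_i$ exceeds every stretch factor in $V_{i+1}$;
- for some $\Lambda$ and every $i$, the spans of the copies of level $i$ have total length $3^{d-i}\Lambda$.

The graph of a $d$-tower is $(d+1)$-partite, and its schedules contain no pairs. A copy of level $i$ is *anchored* if it has $i$ ancestors, necessarily one in each of $V_0,\dots,V_{i-1}$.

**Lemma 1.** *Consider a schedule of a $d$-tower in which the unanchored copies of level $d$ have total length at least $\beta\Lambda$. Its makespan is at least*
$$3^d\Lambda\left(1+\frac{2\beta}{3(3^d-1)}\right).$$

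*Proof.* All copies of level $0$ are roots. Let $X$ be the total length of the other roots, so that the makespan is at least $3^d\Lambda+X$.

For $i\ge1$, let $s_i$ be the total length of the copies of level $i$ that have no parent in level $i-1$. Each of these copies, and each copy of levels $1,\dots,i-1$, is a root or has its parent in levels $0,\dots,i-2$. The windows of levels $0,\dots,i-2$ have the same total length as the spans of levels $1,\dots,i-1$. Hence $s_i\le X$.

Let $u_i$ be the total length of the unanchored copies of level $i$. Such a copy is counted in $s_i$ or has an unanchored parent in level $i-1$. Thus $u_0=0$ and $u_i\le X+u_{i-1}/3$. It follows that
$$\beta\Lambda\le u_d\le\tfrac32(1-3^{-d})X,$$
which gives the bound. $\square$

### 2.2 From set systems to towers

A set system is *$\gamma$-deficient* if there is $\kappa\in[0,1]$ such that, for every integer $j\ge0$, any family of at most $j$ sets leaves at least
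$$r\big(\gamma k-\kappa(j-k)\big)\tag{2}$$
elements uncovered. Expression (2) is linear in $(j,k)$. So a disjoint union of identical $\gamma$-deficient systems is $\gamma$-deficient. A disjoint union of exact systems is clearly exact.

**Lemma 2.** *Fix $d\ge1$. Consider a set system and integers $m\ge1$, $F\ge0$ with*
$$(N-F)\,m=kN^{d-1}.\tag{3}$$
*In time polynomial in $m$ and the size of the system, one can build a $d$-tower with $m$ repetitions and $n=dN+F+rkN^{d-1}$ tasks such that:*

1. *if the system is exact, then $OPT=3^d\Lambda$;*
2. *if it is $\gamma$-deficient, then every schedule satisfies the hypothesis of Lemma 1 with $\beta=\gamma kN^{d-2}/m$.*

*Proof.* Write the sets as $S_v$, $v\in\mathbb Z_N$, and let $w=3rm$. For $\pi=(\pi_0,\dots,\pi_{d-2})\in\mathbb Z_N^{d-1}$, let $\bar\pi$ be the sum of its coordinates. When $d=1$ there is one empty tuple, with $\bar\pi=0$. We create the following tasks.

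1. For $0\le i\le d-1$, level $V_i$ has a task $(i,v)$ of stretch factor $3^{d-1-i}w$ for each $v\in\mathbb Z_N$. We call these the *upper* tasks. Any two upper tasks in different levels are adjacent.
2. Level $V_d$ has $F$ *fillers* of stretch factor $w/3$. They are adjacent to all upper tasks.
3. Level $V_d$ also has a task $[\pi,\xi]$ of stretch factor $1$ for each $\pi$ and each $\xi\in U$. Its neighbours are the tasks $(i,\pi_i)$ for $i\le d-2$, and the tasks $(d-1,v)$ with $\xi\in S_{v-\bar\pi}$.

By (3), level $d$ has total length $w(Fm+kN^{d-1})=wmN$. So this is a $d$-tower with $\Lambda=wmN$.

*Suppose that the system is exact.* For each $\pi$ and each set $S_v$ of the partition, nest copies of
$$(0,\pi_0),\ \dots,\ (d-2,\pi_{d-2}),\ (d-1,v+\bar\pi).$$
Fill the innermost window with all $rm$ copies of the tasks $[\pi,\xi]$, $\xi\in S_v$.

If $d=1$, each upper task is used at most once. If $d\ge2$, each is used exactly $kN^{d-2}$ times, which is at most $m$ by (3). For level $d-1$, this count holds because $\bar\pi$ takes every value $N^{d-2}$ times.

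Each upper level has $mN-kN^{d-1}=Fm$ copies left. They form $Fm$ further nests, each holding one filler copy. All roots are now in level $0$, so the makespan is $3^d\Lambda$. This is optimal by Lemma 1.

*Suppose that the system is $\gamma$-deficient,* and take any schedule. Let $f$ be the number of unanchored filler copies. Let $j_\pi$ count the copies of level $d-1$ that contain no filler and whose ancestors are copies of $(0,\pi_0),\dots,(d-2,\pi_{d-2})$. An anchored filler takes a whole window of level $d-1$. Hence
$$\sum_\pi j_\pi\le mN-(Fm-f)=kN^{d-1}+f.$$

The parent of an anchored copy of $[\pi,\xi]$ is one of these $j_\pi$ copies, and its task $(d-1,v)$ satisfies $\xi\in S_{v-\bar\pi}$. By (2), at least $r(\gamma k-\kappa(j_\pi-k))$ of the tasks $[\pi,\xi]$ have no anchored copy. Each of them contributes length $3m$. The unanchored length in level $d$ is therefore at least
$$wf+w\sum_\pi\big(\gamma k-\kappa(j_\pi-k)\big)\ \ge\ w\gamma kN^{d-1}+(1-\kappa)wf\ \ge\ \frac{\gamma kN^{d-2}}{m}\,\Lambda.\qquad\square$$

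## 3. On the boundary between approximation schemes and inapproximability

We now treat three regimes in turn: $m$ proportional to $n^{1-1/d}$, $m$ polynomially smaller than that, and $m\ge n$.

**Theorem 1.** *There is $c>0$ such that, for all fixed integers $d,R\ge1$, it is $\mathcal{NP}$-hard to approximate $1|\alpha(t),G,m|C_{max}$ within $1+c/(3^dR)$ on $(d+1)$-partite graphs with $m\ge Rn^{1-1/d}$. For $d=1$, this holds on 1-stage bipartite graphs with $m=R$.*

*Proof.* We reduce from (P1). In a negative instance, take $j$ sets and a maximal disjoint subfamily of them. Every other set adds at most two elements, so at most $2j+(1-\gamma_0)k$ elements are covered. The system is thus $\gamma$-deficient with $\gamma=\gamma_0/3$ and $\kappa=2/3$.

Let $q=R$ if $d=1$, and $q=4R$ otherwise. After taking a disjoint union of constantly many identical systems, we may assume that $q$ divides $k$ and that $N\ge d+1$. Apply Lemma 2 with $m=qN^{d-1}$ and $F=N-k/q$.

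For $d=1$ we get $m=R$. Moreover every edge joins a task of $V_1$ to a task of $V_0$ in whose window it fits, so the graph is 1-stage bipartite in the sense of [6]. For $d\ge2$ we have $n\le(d+1)N+3N^d\le4N^d$, so $m\ge Rn^{1-1/d}$.

In a negative instance, $\beta=\gamma k/(qN)\ge\gamma_0/(36R)$. Lemma 1 gives the result with $c=\gamma_0/54$. $\square$

**Theorem 2.** *Fix $d\ge2$, $0\le\mu<1-1/d$ and $\epsilon>0$. On $(d+1)$-partite graphs with $m\ge n^\mu$, it is $\mathcal{NP}$-hard to approximate $1|\alpha(t),G,m|C_{max}$ within*
$$1+\frac{2}{3e\,(3^d-1)}-\epsilon .$$

*Proof.* We reduce from (P2), with $\delta<\epsilon$. By convexity, $e^{-j/k}\ge e^{-1}(2-j/k)$. So a negative instance satisfies (2) for $j\le2k$, with $\gamma=1/e-\delta$ and $\kappa=1/e$. For $j>2k$, expression (2) is negative. The system is therefore $\gamma$-deficient.

Let the system have $N_0$ sets, and put $K=(d+r)N_0^d$. Replace it by the disjoint union of $Q=K^{\lceil1/(d-1-\mu d)\rceil}$ identical systems, which has polynomial size. Apply Lemma 2 to this union with $F=0$ and $m=kN^{d-2}$. Then $n\le KQ^d$, and
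$$m\ge Q^{d-1}\ge KQ^{\mu d}\ge n^\mu.$$
In a negative instance $\beta=\gamma$, and Lemma 1 concludes. $\square$

Take $d=2$ and regard the copies as distinct tasks. We obtain a bound for the original problem of [6]. For unrestricted graphs, it replaces the bound $1+1/2820$ of [9] by about $1.0306$.

**Corollary 1.** *For every $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate the problem with $m=1$ within $1+\frac1{12e}-\epsilon$, even on tripartite graphs.*

The next bound persists however large a polynomial $m$ is. A single clique has too little effect on the makespan, so we spread it over the whole instance by translations. The embedding by distinct triple sums that makes this possible is due to Codenotti, Gerace and Vigna [4] (see also [10]).

**Theorem 3.** *Fix an integer $h\ge1$. Under ETH, there is no approximation scheme for $1|\alpha(t),G,m|C_{max}$ with running time $f(\epsilon)|I|^{o(\log(1/\epsilon))}$ and $f$ computable, even when $m=n^h$.*

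*Proof.* Let $H$ be an instance of (P3) with parts $C_0,\dots,C_d$, where $2\le d<\nu$. Choose a prime $p$ with $\nu<p\le2\nu$, and label the vertices by distinct elements of $\mathbb F_p$. Put $\phi(v)=(v,v^2,v^3)$. Since $p>3$, Newton's identities show that $\phi(u)+\phi(v)+\phi(w)$ determines the multiset $\{u,v,w\}$.

Let $V_i=\{i\}\times\mathbb F_p^3$, with stretch factor $3^{d-i}$. For $i\ne j$, join $(i,g)$ and $(j,g')$ if $g-g'=\phi(u)-\phi(v)$ for some edge $uv$ of $H$ with $u\in C_i$ and $v\in C_j$. With $m=n^h$, this is a $d$-tower of size $\nu^{O(1)}$.

Suppose that $H$ has a clique $v_0,\dots,v_d$ with $v_i\in C_i$. The sets $\{(i,g+\phi(v_i)):0\le i\le d\}$, for $g\in\mathbb F_p^3$, partition $G$ into cliques. Nesting each of them $m$ times gives makespan $3^d\Lambda$.

Conversely, suppose that some schedule has an anchored copy of level $d$. Then $G$ has a clique $\{(i,g_i):0\le i\le d\}$. For each pair $\{i,j\}$, choose an edge $v_{ij}v_{ji}$ of $H$ with $v_{ij}\in C_i$, $v_{ji}\in C_j$ and $g_i-g_j=\phi(v_{ij})-\phi(v_{ji})$. Summing around three distinct indices gives
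$$\phi(v_{ij})+\phi(v_{jl})+\phi(v_{li})=\phi(v_{il})+\phi(v_{ji})+\phi(v_{lj}).$$
The two triples are equal, and each has exactly one vertex in $C_i$. So $v_{ij}=v_{il}$. Hence $v_{ij}$ depends only on $i$, and these $d+1$ vertices form a clique of $H$.

If $H$ has no such clique, Lemma 1 thus applies with $\beta=1$, and $OPT>(1+3^{-d-1})3^d\Lambda$. Running the scheme with $\epsilon=3^{-d-1}$ would contradict (P3). $\square$

## 4. Polynomial-time approximation algorithms

Let $OPT_d$ be the smallest makespan of a schedule of depth at most $d$. We design one algorithm that competes with $OPT_d$, and then derive all the upper bounds of Table 1 from it.

### 4.1 Schedules of bounded depth

Let $d\ge1$ and put
$$R=\frac{m}{n^{1-1/d}},\qquad \theta=\frac{A}{n^{1/d}},\qquad W=n\theta=\frac{mA}{R}.$$
We assume $R\ge1$. Note that $A\le W$ and $2RW\le OPT_d\le3RW$. It therefore suffices to lose an additive term $O(W\log^2 2R)$.

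The algorithm has three steps:

1. solve a linear program over blocks;
2. cut the blocks into *boxes* and *items*, and round the numbers of items;
3. rebuild the boxes by bin packing.

The cut in step 2 is the main point. It leaves few kinds of boxes, and it lets the loss of an item be charged to *any* task that the item contains.

We first set aside the tasks with $\alpha(t)<A/(mn)$. Running all their copies sequentially costs at most $3A$. The symbols $n$, $A$ and $OPT_d$ keep their original values. Every block has length at most $3A$, so by (1) a block made of the remaining tasks has at most $2mn$ copies.

**The linear program.** With one variable for each block of depth at most $d$, and one constraint for each remaining task, consider
$$\min\sum_B\ell(B)x_B\quad\text{subject to}\quad\sum_BB(t)x_B\ge m\ \text{ for all }t,\qquad x\ge0.\tag{4}$$
Its value is at most $OPT_d$. A *chain* is a sequence $\sigma=(t_1,\dots,t_j)$, $j\ge1$, of pairwise adjacent tasks with $3\alpha(t_{i+1})\le\alpha(t_i)$. We write $\alpha_\sigma=\alpha(t_j)$, and $\sigma t$ for $\sigma$ extended by $t$.

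**Lemma 3.** *In time $n^d|I|^{O(1)}$, one can compute a feasible solution $x$ of (4) with support of size $|I|^{O(1)}$ and cost at most $OPT_d+4A\le7mA$.*

*Proof.* The dual maximizes $m\sum_ty_t$ over prices $y\ge0$, subject to $\sum_tB(t)y_t\le\ell(B)$ for every block. Let $\eta=1/(2m)$. We build an approximate separation oracle.

For a chain $\sigma$ of at most $d$ tasks, nest one copy of each of its tasks. Let $P(\sigma)$ be the largest total price that fits in the innermost window without exceeding depth $d$. Put $P=0$ for chains of $d+1$ tasks. Then $P(\sigma)$ is the optimum of a knapsack problem with capacity $\alpha_\sigma$ and the following objects, each available $2mn$ times:

- each task $t$ such that $\sigma t$ is a chain, with size $3\alpha(t)$ and profit $y_t+P(\sigma t)$;
- each pair formed by tasks $t,t'$ adjacent to all tasks of $\sigma$, with size $4\alpha(t)$ and profit $y_t+y_{t'}$.

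There are at most $n^d$ chains to treat, each with at most $n$ tasks. We apply (P4) with accuracy $\eta/n$, from the longest chains to the shortest. For every $t$, this yields a block with head $t$ whose price is at least $(1-\eta/n)^n\ge1-\eta$ times the maximum. All blocks with head $t$ have the same length, and pairs can be checked directly. So we either find a violated constraint or *accept* $y$, in which case $(1-\eta)y$ is dual feasible.

The rest is the standard argument of [13]. Run the ellipsoid method with this oracle and the extra constraint $m\sum_ty_t\ge v$. It either accepts a point or lists polynomially many blocks whose constraints exclude the value $v$. Binary search gives an integer $v\ge0$ with the first outcome for $v$ and the second for $v+1$. By weak duality, $(1-\eta)v\le OPT_d$. By strong duality, program (4) restricted to the listed blocks has value at most
$$v+1\le(1+1/m)\,OPT_d+1\le OPT_d+4A.$$
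We return an optimal solution of this restricted program. $\square$

**Boxes and items.** A task is *large* if $\alpha(t)>\theta$. There are at most $n^{1/d}$ large tasks. Let $\Sigma$ be the set of chains of at most $d$ tasks, all of them large. At most $n^{(d-1)/d}$ chains of $\Sigma$ end with a given task $t$: list the preceding tasks, and pad the list with $t$ to length $d-1$. Therefore
$$|\Sigma|\le n\qquad\text{and}\qquad\sum_{\sigma\in\Sigma}\alpha_\sigma\le W.\tag{5}$$

Consider a block $B$ in the support of $x$. A copy in $B$ is a *box* if it is a head, its task is large, and its depth is at most $d-1$. The ancestors of a box are boxes. Together with it, they form a chain of $\Sigma$, which we call its *type*.

An *item* is a maximal sub-block of $B$ that contains no box. Its *location* is the type of the box that directly contains it, or $\emptyset$ if it is all of $B$. Every copy is a box or belongs to exactly one item. With the convention $\alpha_\emptyset=3A$, an item at location $\sigma$ has length at most $\alpha_\sigma$.

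An item is a pair, a block whose head is not large, or a single large copy at depth $d$. In all three cases,
$$\ell(J)\le4\big(\alpha(t)+\theta\big)\qquad\text{for every task }t\text{ that occurs in the item }J.\tag{6}$$

Let $b_\sigma$ be the number of boxes of type $\sigma$, and $z_{\sigma,J}$ the number of occurrences of item $J$ at location $\sigma$. In both counts, each block $B$ has weight $x_B$. Then, for every remaining task $t$,
$$\sum_{\sigma\text{ ending with }t}b_\sigma+\sum_{\sigma,J}J(t)z_{\sigma,J}\ge m.\tag{7}$$
The cost of $x$ is
$$\sum_{t\text{ large}}3\alpha(t)b_{(t)}+\sum_J\ell(J)z_{\emptyset,J}.\tag{8}$$

We round $z$ using the sorted unit slots of Shmoys and Tardos [18]. An item may contain many tasks, so their matching argument does not apply. We replace it by an extreme point argument in the spirit of [14], combined with (6).

**Lemma 4.** *In polynomial time, one can compute integers $\bar z_{\sigma,J}\ge0$, equal to zero whenever $z_{\sigma,J}=0$, such that:*

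1. *for every location $\sigma$ and every $\lambda>0$,*
$$\sum_{J:\,\ell(J)\ge\lambda}\bar z_{\sigma,J}\le\Big\lceil\sum_{J:\,\ell(J)\ge\lambda}z_{\sigma,J}\Big\rceil;$$
2. *the deficits $\delta_t=\sum_{\sigma,J}J(t)(z_{\sigma,J}-\bar z_{\sigma,J})$ are nonnegative, and $\sum_t3\alpha(t)\delta_t\le18W$.*

*Proof.* For each location $\sigma$, sort its items by nonincreasing length. Represent them in this order by consecutive half-open intervals of widths $z_{\sigma,J}$, starting at $0$. Complete the last unit with an empty item of length $0$. Each unit interval $[i-1,i)$ is a *slot*. By (1), the weighted number of copies in $x$ is at most $4m^2n$, so there are polynomially many slots.

Introduce a variable $y_{s,J}\ge0$ whenever item $J$ meets slot $s$. Impose
$$\sum_Jy_{s,J}=1\ \text{ for every slot }s,\qquad\sum_{s,J}J(t)y_{s,J}=\sum_{\sigma,J}J(t)z_{\sigma,J}\ \text{ for every task }t.$$
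The widths of the intersections form a solution. Compute a vertex $y$ of this polytope. A slot is *integral* if one of its variables equals $1$, and *fractional* otherwise. For a nonempty item $J$, let $\bar z_{\sigma,J}$ be the number of slots $s$ of location $\sigma$ with $y_{s,J}=1$.

At each location, the items of length at least $\lambda$ occupy an initial interval. This proves the first statement.

For each fractional slot $s$, choose two items $J_s\ne J'_s$ whose variables are positive. The vectors $(J_s(t)-J'_s(t))_t$ are linearly independent. Otherwise we could move weight between $J_s$ and $J'_s$ along a linear dependence, in both directions, and $y$ would not be a vertex.

The matrix with these columns thus has a nonsingular square submatrix that uses all the columns. A nonzero term of its determinant assigns *distinct* tasks $t_s$ to the fractional slots, such that $t_s$ occurs in $J_s$ or $J'_s$.

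Let $\ell^+(s)$ and $\ell^-(s)$ be the largest and smallest lengths of an item that meets $s$. By (6),
$$\sum_{s\text{ fractional}}\ell^-(s)\le\sum_t4(\alpha(t)+\theta)\le8W.$$
If $s'$ follows $s$ at the same location, then $\ell^+(s')\le\ell^-(s)$. So the differences $\ell^+(s)-\ell^-(s)$ at location $\sigma$ sum to at most $\alpha_\sigma$. By (5), their sum over all locations is at most $W+3A\le4W$. Hence $\sum_{s\text{ fractional}}\ell^+(s)\le12W$.

Finally, $\delta_t=\sum_{s\text{ fractional}}\sum_JJ(t)y_{s,J}\ge0$, and (1) gives
$$\sum_t3\alpha(t)\delta_t\le\frac32\sum_{s\text{ fractional}}\ell^+(s)\le18W.\qquad\square$$

**Theorem 4.** *Let $d\ge1$ and $R=m/n^{1-1/d}\ge1$. For any compatibility graph, a schedule of makespan at most*
$$\left(1+O\Big(\frac{\log^22R}{R}\Big)\right)OPT_d$$
*can be computed in time $n^d|I|^{O(1)}$. The hidden constants are absolute.*

*Proof.* For each $\sigma\in\Sigma$, form a bin packing instance with capacity $\alpha_\sigma$. It contains:

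- $\bar z_{\sigma,J}$ objects of size $\ell(J)$, for each item $J$;
- $\lfloor b_{\sigma t}\rfloor$ *reserved places* of size $3\alpha(t)$, for each $t$ with $\sigma t\in\Sigma$.

We claim that this instance has a fractional packing of weight at most $b_\sigma+1$. The boxes of type $\sigma$, weighted by $x$, form a fractional packing of weight $b_\sigma$. It covers the reserved places, and it offers positions of total weight $z_{\sigma,J}$ for each item $J$.

Put one longest item of the new instance, if there is any, in a bin of its own. By Lemma 4(1), for every $\lambda$ at most $\sum_{\ell(J)\ge\lambda}z_{\sigma,J}$ items of length at least $\lambda$ remain. Taken from longest to shortest, they can thus be assigned fractionally to positions that are at least as long. Substituting them into these positions, and splitting the weights of the bins accordingly, proves the claim.

By (P5), after adding empty bins if needed, we obtain a packing into $h_\sigma$ bins with
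$$b_\sigma\le h_\sigma\le\lfloor b_\sigma\rfloor+O\big(\log^2(b_\sigma+2)\big).$$
We now build the schedule.

1. Each bin of $\sigma$ becomes the window of a copy of the last task of $\sigma$.
2. If $\sigma=\sigma't$ with $\sigma'\in\Sigma$, then $\lfloor b_\sigma\rfloor$ of these copies take the places reserved for them in the bins of $\sigma'$, and the others become roots. If $\sigma$ has one task, all of them become roots.
3. The items counted by $\bar z_{\emptyset,J}$ are scheduled one after another.
4. The missing copies and the tasks set aside are scheduled sequentially. Surplus copies are deleted.

Everything inside a bin of $\sigma$, at any depth, is adjacent to all tasks of $\sigma$. So the schedule is feasible. By (7), at most $\delta_t$ copies of a remaining task $t$ are missing before step 4. That step therefore costs at most $18W+3A$.

Integrating Lemma 4(1) over $0<\lambda\le3A$ gives
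$$\sum_J\ell(J)\bar z_{\emptyset,J}\le\sum_J\ell(J)z_{\emptyset,J}+3A.$$
With (8) and Lemma 3, the makespan is at most
$$OPT_d+O(W)+\sum_{\sigma\in\Sigma}3\alpha_\sigma\big(h_\sigma-\lfloor b_\sigma\rfloor\big).\tag{9}$$

For $b\ge0$ we have $b+2\le2R(1+b/R)$, and so $\log^2(b+2)=O(\log^22R+b/R)$. Moreover, (1) and Lemma 3 give $\sum_\sigma2\alpha_\sigma b_\sigma\le7mA=7RW$. Together with (5), these bounds show that the last term of (9) is $O(W\log^22R)$. Since $OPT_d\ge2RW$, the theorem follows. $\square$

**Corollary 2.** *Fix $d\ge1$, $\epsilon>0$ and a function $g$ with $g(n)/n^{1-1/d}\to\infty$. On instances with $m\ge g(n)$, a schedule of makespan at most $(1+\epsilon)OPT_d$ can be computed in polynomial time.*

*Proof.* Theorem 4 suffices when $R$ exceeds a constant $R_0(\epsilon)$. Only finitely many pairs $(n,m)$ satisfy both $m\ge g(n)$ and $R\le R_0(\epsilon)$. For these, we enumerate all arrangements of the copies into blocks. $\square$

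### 4.2 Graphs with bounded clique number

**Theorem 5.** *Fix $d\ge1$, and consider $1|\alpha(t),G,m|C_{max}$ on graphs with $\omega(G)\le d+1$.*

1. *If $m\ge Rn^{1-1/d}$ with $R\ge1$, the problem is approximable within $1+O(\log^2(2R)/R)$. In particular, on triangle-free graphs it is approximable within $1+O(\log^2(2m)/m)$.*
2. *Under the restriction $m\ge g(n)$, it admits a PTAS if $g(n)/n^{1-1/d}\to\infty$. It admits none if $g(n)=O(n^{1-1/d})$, unless $\mathcal P=\mathcal{NP}$.*

*Proof.* Here $OPT_d=OPT$. The first statement follows from Theorem 4, since $\log^2(2R)/R$ is eventually decreasing. The second combines Corollary 2 with Theorem 1. $\square$

The triangle-free case covers bipartite graphs with any number of stages. It improves on the ratios $7/6$ and $13/9$ of [6] once $m$ exceeds an absolute constant, which we have not tried to optimize.

### 4.3 Arbitrary graphs

For unbounded clique number, it remains to bound the cost of limiting the depth.

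**Lemma 5.** *For every instance and every $d\ge1$, we have $OPT_{d-1}\le\big(1+\frac1{3^d-1}\big)OPT$.*

*Proof.* In an optimal schedule, the sub-blocks at depth $j$ have total length at most $3^{-j}OPT$. Detach every sub-block whose depth is a positive multiple of $d$, and schedule it separately. The new schedule has depth at most $d-1$ and length at most $\sum_{i\ge0}3^{-id}\,OPT$. $\square$

**Theorem 6.** *Let $0<\epsilon<1$. On arbitrary compatibility graphs, $1|\alpha(t),G,m|C_{max}$ is approximable:*

1. *within $\frac98+O(\log^2(2m)/m)$;*
2. *within $1+\frac1{3^d-1}+\epsilon$ when $m\ge n^\mu$, for fixed $\epsilon$, $d\ge2$ and $\mu>1-\frac1{d-1}$;*
3. *within $1+\epsilon$ when $m\ge n$, in time $f(\epsilon)\,|I|^{\log_3(1/\epsilon)+O(1)}$ for a computable function $f$.*

*Proof.*

1. Apply Theorem 4 with depth $1$. Lemma 5 gives $OPT_1\le\frac98OPT$.
2. Apply Corollary 2 with depth $d-1$ and accuracy $\epsilon/2$, and then Lemma 5.
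3. Let $d=\lceil\log_3(1/\epsilon)\rceil$. By Lemma 5, $OPT_d\le(1+\epsilon/2)OPT$. If $R=m/n^{1-1/d}$ exceeds $R_0(\epsilon/3)$, Theorem 4 gives the ratio $(1+\epsilon/2)(1+\epsilon/3)\le1+\epsilon$ within the stated time. Otherwise, since $n\le m$ implies $R\ge m^{1/d}$, we have $n\le m\le R_0(\epsilon/3)^d$. The instance is then solved by enumeration. $\square$

**Corollary 3.** *Assume $\mathcal P\ne\mathcal{NP}$. For $0<\mu<1$, let $\rho(\mu)$ be the infimum of the polynomial-time ratios achievable on instances with $m\ge n^\mu$. If $d\ge2$ and $1-\frac1{d-1}<\mu<1-\frac1d$, then*
$$\frac{2}{3e}\cdot\frac1{3^d-1}\ \le\ \rho(\mu)-1\ \le\ \frac1{3^d-1}.$$
*For all $0<\mu<1$, we have $\rho(\mu)=1+\Theta\big(3^{-1/(1-\mu)}\big)$, with absolute constants.*

*Proof.* The inequalities are Theorems 2 and 6(2). In their range, $d-1<1/(1-\mu)<d$. The remaining values of $\mu$ are covered because $\rho$ is nonincreasing. $\square$

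## 5. Conclusion

We have determined how many repetitions are needed for stretched coupled-tasks to admit an approximation scheme. Unless $\mathcal P=\mathcal{NP}$, the threshold is $n^{1-1/(\omega-1)}$ for clique number $\omega$. For arbitrary graphs, $n$ repetitions suffice and $n^\mu$ do not for any $\mu<1$. Beyond $n$ repetitions the topology still affects the running time, whose exponent must grow like $\log(1/\epsilon)$ under ETH.

Two quantitative gaps remain. The bounds of Corollary 3 differ by the factor $3e/2$. On triangle-free graphs, the best ratio lies between $1+\Omega(1/m)$ and $1+O(\log^2(2m)/m)$, and the logarithmic factor comes only from the bin packing step.
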